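# A Zero-Set Based Proof of Source Identifiability for Convex Geometry Based Blind Separation of Nonnegative Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang, Xiang, Rong and Xie proved that their convex geometry (CG) based algorithm exactly separates noise-free mixtures of nonnegative sources, provided that the mixing matrix is nonnegative with full column rank and the sources satisfy the sufficient boundary sampling (SBS) condition. This paper gives a short, self-contained proof of that theorem. First, the facets of the observed convex hull are described as the maximal zero sets of nonzero nonnegative output signals. Then, a single implication, that an output vanishing wherever a source vanishes is a multiple of that source, both identifies the selected facets and solves the quadratic programs. The argument needs no normalization of the sources, no comparison of two convex hulls, and no dimension or determinant computation. It also covers more observations than sources without a rank reduction step.

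**Index Terms**—Blind source separation, convex geometry, identifiability, nonnegative sources, zero sets.

## I. INTRODUCTION

Blind source separation (BSS) is the task of reconstructing signals from mixtures whose coefficients are unknown. When the signals are correlated, as is common for images and spectra, some other structure has to replace statistical independence. For nonnegative sources, this structure can come from the instants at which the sources vanish.

One family of methods assumes that every source has an instant at which it alone is active [1], [2]. The normalized columns of the mixing matrix then appear as vertices of the convex hull of the normalized observations.

Another family works with the facets of that hull. For $n$ sources, the requirement of at least $n-1$ observations on each facet of the mixing simplex appears in Henry's work on receptor models [3]. Yin, Sun and Xin [4] recover the mixing cone from the facets of the data cone, using the geometry and the density of the data points. Yang, Xiang, Rong and Xie [5] keep the $n$ most populated facets of the data hull and solve one quadratic program for each. Their main result [5, Theorem 1] is that this convex geometry (CG) based algorithm is exact for noise-free mixtures, if the mixing matrix is nonnegative with full column rank and the nonnegative sources satisfy the sufficient boundary sampling (SBS) condition. Later, Abdolali and Gillis [6] proved identifiability of simplex-structured factorizations under related conditions, which allow rank-deficient mixing but require one more point on each facet.

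The analyses in [5] and [6] compare two polytopes, the hull of the data and the hull of the columns of the mixing matrix. In [5], this comparison is preceded by a normalization of both unknown factors, and it is followed by a separate entrywise analysis of the quadratic programs.

In this paper, we prove the theorem of [5], under its original assumptions, by looking only at where output signals vanish. The rank requirement in the SBS condition says that an output which vanishes at all zeros of a source is a multiple of that source. This one implication settles both stages of the algorithm.

The viewpoint has clear precedents. Sources are sought among nonnegative signals formed from the observations in [1], and through extreme directions of a data-defined cone by Naanaa and Nuzillard [7], [8]. Spielman, Wang and Wright [9] identify sparse sources by their zeros within the row space of the data. The description of facets in Lemma 1 below is the standard one by nonnegative cocircuits [10, Lecture 6]. Our contribution is the short proof obtained by applying these ideas to the algorithm of [5].

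Section II fixes the model. Section III describes the algorithm and states the theorem, whose proof consists of Lemma 1 and Appendix A. It also gives a converse, on which that proof does not depend. Section IV contains examples and a comparison with earlier arguments, and Section V summarizes.

Our notation is listed below.

| Symbol | Meaning |
|---|---|
| $\mathbf{x}_t$, $\mathbf{a}_j$ | Column $t$ of $\mathbf{X}$, column $j$ of $\mathbf{A}$ |
| $\mathbf{s}^j$, $s_{jt}$ | Row $j$ of $\mathbf{S}$ (source $j$), its sample at instant $t$ |
| $Z_j$ | Zero set $\{t : s_{jt}=0\}$ of source $j$ |
| $d_j$ | Sum of the samples of source $j$ |
| $\mathbf{e}_j$, $\mathbf{1}$ | Unit vector $j$ of $\mathbb{R}^n$, vector of ones |

## II. PROBLEM FORMULATION

We observe $N$ samples of $m$ noise-free mixtures of $n$ sources,

$$\mathbf{X}=\mathbf{A}\mathbf{S},\qquad \mathbf{A}\in\mathbb{R}^{m\times n},\quad \mathbf{S}\in\mathbb{R}^{n\times N}. \tag{1}$$

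An *output* is a row vector

$$\mathbf{w}^T\mathbf{X}=\sum_{k=1}^n(\mathbf{w}^T\mathbf{a}_k)\,\mathbf{s}^k,\qquad \mathbf{w}\in\mathbb{R}^m, \tag{2}$$

and its *zero set* is $\{t:\mathbf{w}^T\mathbf{x}_t=0\}$. A matrix $\mathbf{W}\in\mathbb{R}^{m\times n}$ *separates* the sources if $\mathbf{W}^T\mathbf{A}$ is a permutation matrix times a nonsingular diagonal matrix. The assumptions are those of [5].

A-1) Every entry of $\mathbf{S}$ is nonnegative.

A-2) $\mathbf{S}$ satisfies the SBS condition (Definition 2 below).

A-3) $\mathbf{A}$ has nonnegative entries and rank $n$. In particular, $m\ge n$.

As in [5], zero columns of $\mathbf{X}$ are discarded beforehand, so that $\mathbf{1}^T\mathbf{x}_t>0$ for all $t$. We take $n\ge2$, since for a single source the constraint in (4) below already forces the conclusion (5).

## III. ANALYSIS OF THE CG-BASED METHOD

### A. Convex hulls and facets

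Let $\Omega$ be the convex hull of the points

$$\tilde{\mathbf{x}}_t=\frac{\mathbf{x}_t}{\mathbf{1}^T\mathbf{x}_t},\qquad t=1,\dots,N. \tag{3}$$

A *face* of $\Omega$ is the set of zeros in $\Omega$ of an affine function that is nonnegative on $\Omega$. It is *proper* if it differs from $\Omega$, and its *index set* consists of those $t$ for which it contains $\tilde{\mathbf{x}}_t$. The *facets* are the proper faces that are maximal under inclusion. For every polytope, these are the same as the faces of codimension one [10, Theorem 2.7].

Let $\mathcal{Z}$ be the family of zero sets of nonzero nonnegative outputs, ordered by inclusion.

**Lemma 1:** Under A-1) and A-3), taking index sets is a bijection from the facets of $\Omega$ to the maximal members of $\mathcal{Z}$.

*Proof:* Since $\mathbf{1}^T\mathbf{x}=1$ on $\Omega$, every affine function on $\Omega$ has the form $\mathbf{w}^T\mathbf{x}$. Its value at $\tilde{\mathbf{x}}_t$ has the sign of $\mathbf{w}^T\mathbf{x}_t$. Hence the index sets of proper faces are exactly the members of $\mathcal{Z}$. A convex combination of the points (3) lies in a face if and only if all the points with positive weight do. So one face is contained in another if and only if the same holds for their index sets. ■

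### B. SBS condition

The next two definitions are from [5], expressed through zero sets.

**Definition 1:** $\mathbf{S}$ satisfies the *divergent boundary sampling* condition if, for each $j$, the $n-1$ sources $\mathbf{s}^k$, $k\ne j$, are linearly independent when restricted to $Z_j$.

This includes the requirement in [5] that each source have at least $n-1$ zeros. It also implies that no source is identically zero, so $d_j>0$ under A-1).

**Definition 2:** A facet of $\Omega$ is *special* if its index set is contained in some $Z_j$. The matrix $\mathbf{S}$ satisfies the *SBS condition* if it satisfies Definition 1 and every special facet has strictly more indices than every facet that is not special.

In [5], the special facets are described as those whose data points lie in one facet of the simplex with vertices $\mathbf{a}_k/\mathbf{1}^T\mathbf{a}_k$. The meaning is the same: as the $\mathbf{a}_k$ are linearly independent, $\tilde{\mathbf{x}}_t$ lies in the facet opposite vertex $j$ exactly when $s_{jt}=0$. We do not assume that special facets exist or that there are $n$ of them. Both facts will be proved.

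### C. CG-based algorithm and source identifiability

The algorithm of [5] consists of the following steps.

- Step 1: Form the points (3), and find the facets of $\Omega$ and their index sets.
- Step 2: Let $\Psi_1,\dots,\Psi_n$ be the index sets of the $n$ facets with the most indices.
- Step 3: For $i=1,\dots,n$, take any solution $\hat{\mathbf{w}}_i$ of

$$\min_{\mathbf{w}\in\mathbb{R}^m}\ \sum_{t\in\Psi_i}(\mathbf{w}^T\mathbf{x}_t)^2\quad\text{subject to}\quad \mathbf{w}^T\mathbf{X}\mathbf{1}=1. \tag{4}$$

- Step 4: Return $\hat{\mathbf{W}}=[\hat{\mathbf{w}}_1,\dots,\hat{\mathbf{w}}_n]$ and the source estimate $\hat{\mathbf{W}}^T\mathbf{X}$.

**Theorem 1 (Yang, Xiang, Rong and Xie [5]):** Suppose that the model (1) satisfies A-1) to A-3). Then Step 2 selects $Z_1,\dots,Z_n$ in some order, each problem (4) has a solution, and every choice of solutions gives

$$\hat{\mathbf{W}}^T\mathbf{A}=\mathbf{P}\boldsymbol{\Lambda}, \tag{5}$$

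where $\mathbf{P}$ is a permutation matrix and $\boldsymbol{\Lambda}=\operatorname{diag}(1/d_1,\dots,1/d_n)$.

*Proof:* The proof is given in Appendix A. ■

The analysis in [5] is carried out for $m=n$, with a preliminary rank reduction suggested for $m>n$. Theorem 1 applies to the unreduced data as well. In that case the solutions of (4) are not unique, but they all satisfy (5).

Lemma 1 also shows that A-2) cannot be weakened if the algorithm is to succeed whatever choices it makes.

**Proposition 1:** Assume A-1) and A-3), and let $\Omega$ have at least $n$ facets. If $\hat{\mathbf{W}}$ separates the sources for every resolution of ties in Step 2 and every choice of solutions in Step 3, then A-2) holds.

*Proof:* By Lemma 1, each selected $\Psi_i$ is the zero set of a nonnegative output $\mathbf{w}_i^T\mathbf{X}$ whose entries sum to one. This $\mathbf{w}_i$ solves (4) with cost zero. By hypothesis, $\mathbf{w}_i^T\mathbf{A}=c_i\mathbf{e}_{\pi(i)}^T$ for a permutation $\pi$ and numbers $c_i\neq0$, so $\Psi_i=Z_{\pi(i)}$. Thus $Z_1,\dots,Z_n$ are index sets of facets, and by maximality no other facet is special. These facets are selected however ties are resolved, so each has strictly more indices than any remaining facet.

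Suppose that Definition 1 fails for $j=\pi(i)$. Then $\mathbf{q}^T\mathbf{S}$ vanishes on $Z_j$ for some $\mathbf{q}$ having an entry $q_k\ne0$ with $k\ne j$. By A-3), there is a $\mathbf{v}$ with $\mathbf{v}^T\mathbf{A}=\mathbf{q}^T$. The vector $\mathbf{v}+(1-\mathbf{v}^T\mathbf{X}\mathbf{1})\mathbf{w}_i$ also solves (4) with cost zero. Using it in place of $\mathbf{w}_i$ puts two nonzero entries in column $k$ of $\hat{\mathbf{W}}^T\mathbf{A}$, contrary to the hypothesis. ■

## IV. EXAMPLES AND COMPARISON

Under A-3), the outputs are exactly the vectors in the row space of $\mathbf{S}$. By Lemma 1, the index sets of the facets therefore do not depend on $\mathbf{A}$, and they can be read off with $\mathbf{A}=\mathbf{I}$.

*Example 1:* Let

$$\mathbf{S}=\begin{bmatrix}0&0&0&1&1&2&1&1&2\\1&1&2&0&0&0&2&1&1\\2&1&1&2&1&1&0&0&0\end{bmatrix}.$$

No source is ever active alone. The hull is a hexagon whose special sides have index sets $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$, and whose other sides have index sets $\{1,4\}$, $\{3,7\}$, $\{6,9\}$. The SBS condition holds, and $\hat{\mathbf{W}}^T\mathbf{A}=\mathbf{P}/8$ for every $\mathbf{A}$ satisfying A-3).

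*Example 2:* Delete samples 2, 5 and 8, keeping the other labels. This leaves a hexagon familiar from the study of nonunique nonnegative factorizations [11]. Definition 1 still holds, but all six sides are tied. If $\{6,9\}$ is selected, the resulting output is a multiple of $2\mathbf{s}^2+2\mathbf{s}^3-\mathbf{s}^1$, so separation fails, in agreement with Proposition 1.

The following table compares the development in [5] with the present one.

| Task | In [5] | Here |
|---|---|---|
| Normalize $\mathbf{A}$ and $\mathbf{S}$ | Equations (5)–(8) | Not needed |
| Nest the two hulls | Lemma 1 | Not needed |
| Relate their boundaries | Lemma 2, by a determinant argument | Not needed |
| Find the special facets | Proposition 1 | Lemma 1 and implication (6) |
| Solve the quadratic programs | Equations (16)–(25) | Implication (6) |
| Show that no source is repeated | Noninclusion of the sets $\Psi_i$ | Implication (6) |

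The closest later argument known to us is [6, Lemma 1], which shows that the facets of the outer polytope are facets of the data hull. Its assumptions require $n$ points on each facet of the mixing simplex, whereas the SBS condition can hold with $n-1$, as it does for $\mathbf{S}=\mathbf{I}$. Even when adapted to that case, it supplies only the geometric stage. The factors must still be normalized before it, and the problems (4) must still be solved after it. In the present proof, the reason that $Z_j$ indexes a facet is also the reason that (4) returns source $j$, so no second argument is needed.

The only fact quoted without proof is that the two usual definitions of a facet agree, and even this can be avoided. By Definition 1, the columns of $\mathbf{X}$ indexed by $Z_j$ have rank $n-1$, and any other column raises the rank to $n$. Hence the face with index set $Z_j$ has codimension one, and any face of codimension one inside it is equal to it.

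## V. CONCLUSION

We have given a short proof that the CG-based algorithm of [5] exactly separates noise-free mixtures under A-1) to A-3). Once facets are read as maximal zero sets, the theorem reduces to the fact that each source is, up to scale, the only output vanishing on its own zero set. Given A-1) and A-3), the same description shows that the SBS condition is also necessary for the algorithm to succeed regardless of its choices.

## APPENDIX A
## PROOF OF THEOREM 1

On $Z_j$, term $j$ of the sum (2) is zero, and the other sources are linearly independent by Definition 1. Therefore

$$\mathbf{w}^T\mathbf{X}\ \text{vanishes on}\ Z_j\quad\Longrightarrow\quad \mathbf{w}^T\mathbf{A}=c\,\mathbf{e}_j^T\ \text{for some}\ c\in\mathbb{R}. \tag{6}$$

Since $\mathbf{A}$ has rank $n$, there are vectors $\mathbf{b}_j$ with $\mathbf{b}_j^T\mathbf{A}=\mathbf{e}_j^T$. Thus $\mathbf{s}^j=\mathbf{b}_j^T\mathbf{X}$ is a nonzero nonnegative output, and $Z_j\in\mathcal{Z}$.

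Firstly, consider Step 2. By (6), a nonzero output vanishing on $Z_j$ is a nonzero multiple of $\mathbf{s}^j$, so it has no further zeros. Hence $Z_j$ is maximal in $\mathcal{Z}$, and by Lemma 1 it is the index set of a facet. These $n$ facets are distinct, because (6) prevents $\mathbf{s}^k=\mathbf{b}_k^T\mathbf{X}$ from vanishing on $Z_j$ when $k\ne j$. They are special, and no other facet is, because a maximal member of $\mathcal{Z}$ contained in $Z_j$ equals $Z_j$. By A-2), Step 2 therefore gives $\Psi_i=Z_{\pi(i)}$ for a permutation $\pi$.

Secondly, consider (4), and put $j=\pi(i)$. The vector $\mathbf{b}_j/d_j$ is feasible with cost zero. So solutions exist, and the output of every solution $\hat{\mathbf{w}}_i$ vanishes on $Z_j$. By (6), $\hat{\mathbf{w}}_i^T\mathbf{A}=c\,\mathbf{e}_j^T$, and the constraint reads $c\,d_j=1$. Thus row $i$ of $\hat{\mathbf{W}}^T\mathbf{A}$ is $\mathbf{e}_{\pi(i)}^T/d_{\pi(i)}$, which is (5). ■
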